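# Stochastic Saddle Avoidance Without Sample Jacobians: A Two-Point Coupling Framework with a Sharp Step-Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random initialization can replace noise excitation in stochastic saddle avoidance. The available theorem of this kind, due to Qiu, Ma, Milzarek, and Zhang, linearizes every sampled map and requires equicontinuous sample Jacobians. For i.i.d. sampling with $q>2$ moments, it is verified for step-sizes $k^{-\gamma}$ with $\gamma>1/2+1/q$. In this paper, we prove an avoidance theorem that contains theirs and does not require differentiable sampled maps. For unbiased oracles with nonsingular updates, it suffices that the oracle is Lipschitz in $q$-th mean for some $q>1$ and that $\sum_k\alpha_k^q<\infty$, that is, $\gamma>1/q$. This step-size condition is exact: whenever it fails, some linear oracle with independent samples converges to an unstable zero from every initial point. Lipschitz continuity cannot be weakened to Hölder continuity. We also exclude approach to compact sets of saddles of constant index, without assuming that the iterates converge. The proof couples two trajectories and applies Lévy's zero–one law. Applications include stochastic mirror descent, random reshuffling, and SGD under mean-squared smoothness and the Robbins–Monro conditions.

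## 1 Introduction

Convergence analyses of first-order methods for nonconvex problems usually end at stationarity. In many structured problems, every stationary point other than a local minimizer has a direction of negative curvature. For these problems, the remaining task is to show that the method does not settle at such a strict saddle.

For deterministic methods, Lee et al. [10] use the center-stable manifold theorem to show that only a null set of initial points is attracted to strict saddles. Muşat and Boumal [13] prove a nonautonomous version that covers vanishing step-sizes and noninvertible updates. For stochastic methods, the classical theory assumes that the noise excites the unstable directions [2, 11, 14, 16]. This assumption fails when the noise vanishes at the saddle or has no unstable component there.

Qiu, Ma, Milzarek, and Zhang [15] recently removed the excitation assumption. They consider

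$$z^{k+1}=z^k-\alpha_kG(z^k;\xi^k),\tag{1}$$

where $G$ is a stochastic oracle for a vector field $F$ and $z^0$ has a density. Their main result [15, Theorem 2.14] states that $z^k$ almost surely does not converge to an unstable zero of $F$. To our knowledge, it is the strongest general result of this type. Three limitations remain.

**Limitation 1: Sample Jacobians.** The theorem requires all maps $G(\cdot;\xi)$ to be differentiable on a common neighborhood of the saddle, with Jacobians that are equicontinuous over $\xi$. Huber losses violate this requirement even when the expected loss is $C^2$ (Example 4.2). Smooth models with unbounded data, such as Gaussian phase retrieval, violate it as well. In contrast, complexity theory commonly assumes only mean-squared smoothness, $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$; see [1].

**Limitation 2: Step-sizes and moments.** At an unstable zero $z^*$, put $b_k=G(z^*;\xi^k)$, $J_k=\mathrm DG(z^*;\xi^k)-\mathrm DF(z^*)$, and $S_k=\sum_{i\ge k}\alpha_iJ_i$. The theorem assumes that, almost surely,

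$$S_k\to0,\qquad S_{k+1}J_k\to0,\qquad \sum_k\alpha_kb_k\ \text{ and }\ \sum_k\alpha_kS_{k+1}b_k\ \text{ converge}.\tag{2}$$

For nonconstant i.i.d. noise, this forces $\sum_k\alpha_k^2<\infty$. The verification in [15, Proposition 2.11] uses two moments of $b_k$ and $q>2$ moments of $J_k$. For $\alpha_k\asymp k^{-\gamma}$, it needs $\gamma>1/2+1/q$. Hence neither the schedule $k^{-1/2}$ nor infinite variance is covered there.

**Limitation 3: Convergent iterates.** The conclusion concerns convergence to a point. The iterates could still approach a manifold of saddles while drifting along it, a gap also noted in [12]. The results for sets in [2, 11, 16] rely on excitation.

### 1.1 Our solutions and contributions

We compare two trajectories driven by the same samples. Additive noise cancels in their difference, and the remaining noise is proportional to that difference. Consequently, two points that differ in an unstable direction separate with high probability, however close they are. Lévy's zero–one law then confines trapped trajectories to Lipschitz graphs.

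- First, Theorem 2.8 contains [15, Theorem 2.14]. It drops both series conditions on $b_k$ in (2), replaces invertibility by nonsingularity, and allows a martingale term that is only Lipschitz in $q$-th mean.
- Second, for unbiased oracles that are Lipschitz in $q$-th mean, avoidance holds for the whole class **if and only if** $\sum_k\alpha_k^q<\infty$ (Theorem 2.10). No Hölder exponent below one is sufficient (Proposition 2.9).
- Third, the conclusion extends to compact sets of saddles of constant index. For independent samples, the trapping graphs do not depend on the samples, which gives information about every initial point (Corollary 4.3).

| | Qiu et al. [15] | This paper |
|---|---|---|
| sampled maps | equicontinuous Jacobians | Lipschitz in $q$-th mean |
| moment order | $q>2$ | $q>1$ |
| noise at the saddle | finite variance | finite mean |
| exponent in $\alpha_k\asymp k^{-\gamma}$ | $\gamma>1/2+1/q$ | $\gamma>1/q$ |
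| update maps | invertible, locally bi-Lipschitz | nonsingular |

*Table 1. Requirements for non-convergence to unstable zeros under i.i.d. sampling. Neither result assumes excitation.*

Several ingredients come from earlier work. The probability model and the change of variables in Lemma 3.2 are from [15]. Jin et al. [8] couple two trajectories to bound the width of the region where perturbed SGD is stuck. In dimension one, Hill, Lane, and Sudderth [7] combine coupling with a zero–one argument for urn processes. Invariant cones [9] and the division of time into windows [2] are classical. The passage from local null sets to a global statement follows [10, 13].

### 1.2 Notation and organization

We use Euclidean and operator norms, open balls $B_r(x)$, and Lebesgue measure $\mu$. For $K\subset\mathbb R^d$, let $K_r:=\{z:\operatorname{dist}(z,K)<r\}$. The step-sizes are deterministic and always satisfy

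$$\alpha_k>0,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty.$$

We set $t_{n,k}:=\sum_{i=k}^{n-1}\alpha_i$. A set has probability zero if it is contained in a null event.

Section 2 states the assumptions and main results, and Section 3 proves the local theorem behind them. Sections 4 and 5 contain applications. The appendices give a martingale inequality, the verification of the assumptions, and the counterexamples.

## 2 Framework and theory

### 2.1 Stochastic recursion

Let $F:\mathbb R^d\to\mathbb R^d$, and let $G:\mathbb R^d\times\Xi\to\mathbb R^d$ be jointly measurable. Write $T_k(z):=z-\alpha_kG(z;\xi^k)$.

**Definition 2.1 (Unstable zeros and saddle sets).** A zero $z^*$ of $F$ is *unstable* if $F$ is $C^1$ near $z^*$ and $\mathrm DF(z^*)$ has an eigenvalue with negative real part. Its *index* is the number of such eigenvalues, counted with algebraic multiplicity. The set of unstable zeros is $\mathcal Z^*$. A *saddle set* is a nonempty compact set $K\subset\mathcal Z^*$ on which the index is constant.

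In particular, every singleton in $\mathcal Z^*$ is a saddle set.

**Definition 2.2 (Probability model).** The seeds $\xi^k$ are defined on a probability space $(\Omega_\xi,\mathbb P_\xi)$ and may be dependent. The initial point has law $\mathbb D$ and is independent of them, so $\mathbb P=\mathbb D\otimes\mathbb P_\xi$. We set $\mathcal F_k^\xi:=\sigma(\xi^0,\dots,\xi^{k-1})$, $\mathcal F_k:=\sigma(z^0)\vee\mathcal F_k^\xi$, and $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k^\xi]$.

**Assumption 2.3 (Nonsingularity).** Almost surely, every $T_k$ has the following property: $\mu(T_k^{-1}(\mathcal N))=0$ for all Borel sets $\mathcal N$ with $\mu(\mathcal N)=0$.

This is the Luzin $N^{-1}$ property used in [13].

### 2.2 Oracle assumptions

**Assumption 2.4 (Oracle increments at a saddle set $K$).** There is $r>0$ such that $F$ is $C^1$ on $K_r$ and

$$G(z;\xi^k)=F(z)+M_k(z)+J_kz+R_k(z)\qquad\forall\,z\in K_r.$$

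Here $M_k$ and $R_k$ are measurable functions of $(z,\xi^0,\dots,\xi^k)$, the map $R_k$ is continuous in $z$, and $J_k$ is an $\mathcal F^\xi_{k+1}$-measurable matrix. They satisfy the following conditions.

- *(martingale part).* Either $M_k\equiv0$ for all $k$, or there are $q>1$ and $\sigma<\infty$ such that $\sum_k\alpha_k^q<\infty$ and
$$\mathbb E_k[M_k(X)-M_k(Y)]=0,\qquad\mathbb E_k\|M_k(X)-M_k(Y)\|^q\le\sigma^q\|X-Y\|^q$$
for all $k$ and all $\mathcal F^\xi_k$-measurable $X,Y$ with values in $K_r$.
- *(linear part).* Almost surely, the series $S_k:=\sum_{i\ge k}\alpha_iJ_i$ converge and $S_{k+1}J_k\to0$.
- *(remainder).* For every $\varepsilon>0$, there is $\rho\in(0,r]$ such that $\limsup_k\operatorname{Lip}_\rho(R_k)<\varepsilon$ almost surely. Here $\operatorname{Lip}_\rho(R)$ is the supremum over $p\in K$ of the Lipschitz constant of $R$ on $B_\rho(p)$.

Only increments are restricted. An arbitrary additive error that does not depend on $z$ can be absorbed in $R_k$. The linear part serves to include the setting of [15]. Our main interest is the following class.

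**Definition 2.5 ($L^q$-Lipschitz oracles).** Let $q\ge1$. The oracle is *$L^q$-Lipschitz* if the seeds are independent and, for every compact $\mathcal Q$, there is $L_{\mathcal Q}<\infty$ such that

$$\mathbb E\,G(x;\xi^k)=F(x),\qquad\mathbb E\|G(x;\xi^k)-G(y;\xi^k)\|^q\le L_{\mathcal Q}^q\|x-y\|^q$$

for all $x,y\in\mathcal Q$ and all $k$.

**Proposition 2.6 (Sufficient conditions).**

1. The hypotheses of [15, Theorem 2.14] imply Assumption 2.3, as well as Assumption 2.4 at every singleton in $\mathcal Z^*$. The two series conditions on $b_k$ in (2) are not needed.
2. An $L^q$-Lipschitz oracle with $\sum_k\alpha_k^q<\infty$ satisfies Assumption 2.4 at every saddle set.
3. Let every $G(\cdot;\xi)$ be locally Lipschitz. Then Assumption 2.3 holds if, almost surely, $\det\mathrm DT_k\ne0$ almost everywhere for all $k$. This is the case whenever the step-sizes avoid a countable set determined by $G$ and the laws of the seeds.

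The proof is given in Appendix B. A version of part 3 for almost every step-size appears in [3].

### 2.3 Main avoidance results

Fix a saddle set $K$ and a slope $\ell\in(0,1]$. For $p\in K$, let $H_p:=\mathrm DF(p)$, let $P_p$ be the spectral projector of $H_p$ for the eigenvalues with negative real part, and set $Q_p:=I-P_p$. The *unstable cone* is the open set

$$\mathcal C_p:=\{v:\|P_pv\|>\ell\|Q_pv\|\}.$$

A set is an *$\ell$-graph at $p$* if no difference of two of its points lies in $\mathcal C_p$. On such a set, $P_pz$ is an $\ell$-Lipschitz function of $Q_pz$. The set is thus a Lipschitz image of a subset of a proper subspace, and it is Lebesgue null.

Given $\delta,\tau>0$, a trajectory is *trapped from time $m$* if

$$z^k\in K_\delta\quad\text{and}\quad\|z^n-z^k\|\le2\delta\qquad\text{whenever }m\le k\le n\text{ and }t_{n,k}\le\tau.$$

For $K=\{z^*\}$, this just means that $z^k\in B_\delta(z^*)$ for all $k\ge m$.

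**Theorem 2.7 (Trapped iterates lie on Lipschitz graphs).** *Suppose Assumption 2.4 holds at $K$, and let $\ell\in(0,1]$. There are $\delta,\tau>0$ with the following property. For any initial law $\mathbb D$ and almost every $\omega\in\Omega_\xi$, there are closed sets $\Gamma_m(\omega)$, $m\in\mathbb N$, such that:*

1. *$\Gamma_m(\omega)\cap B_\delta(p)$ is an $\ell$-graph at $p$ for every $p\in K$;*
2. *for $\mathbb D$-almost every $z^0$, if the trajectory is trapped from some time, then $z^m\in\Gamma_m(\omega)$ for all large $m$.*

*If the seeds are independent, the sets $\Gamma_m$ can be chosen independently of $\omega$ and $\mathbb D$.*

The proof is in Section 3. Call a trajectory *slow* if, for every $\tau>0$,

$$\sup\{\|z^n-z^k\|:n\ge k,\ t_{n,k}\le\tau\}\to0\qquad\text{as }k\to\infty.$$

**Theorem 2.8 (Almost sure avoidance).** *Suppose Assumption 2.3 holds and $z^0$ has a density.*

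1. *If Assumption 2.4 holds at every singleton in $\mathcal Z^*$, then*
$$\mathbb P\big(\lim\nolimits_{k\to\infty}z^k\in\mathcal Z^*\big)=0.$$
2. *If Assumption 2.4 holds at a saddle set $K$, then*
$$\mathbb P\big(\operatorname{dist}(z^k,K)\to0\text{ and }\{z^k\}_k\text{ is slow}\big)=0.$$

*Proof.* Apply Theorem 2.7 at $K$ with $\ell=1$, and fix $\omega$ outside a null set. Countably many balls $B_\delta(p)$, $p\in K$, cover $K_\delta$, so each $\Gamma_m(\omega)\cap K_\delta$ is null. By Assumption 2.3, so is its preimage under $T_{m-1}\circ\dots\circ T_0$. Hence, for $\mathbb D$-almost every initial point, $z^m\notin\Gamma_m(\omega)\cap K_\delta$ for all $m$. Theorem 2.7 and Fubini's theorem show that the measurable event of being trapped from some time has probability zero. A slow trajectory that approaches $K$ is eventually trapped, which proves part 2.

For part 1, the same argument gives each $z^*\in\mathcal Z^*$ an open ball around it in which the iterates eventually remain with probability zero. Countably many of these balls cover $\mathcal Z^*$. A trajectory converging to a point of $\mathcal Z^*$ eventually remains in one of them. ∎

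### 2.4 Sharpness

Multiplicative noise can make a saddle attractive at a constant step-size [18]. The next proposition, proved in Appendix C, gives such examples for vanishing step-sizes.

**Proposition 2.9 (Failure of avoidance).** *Let $q\ge1$. In each case below, there is an unbiased oracle for which $F(z)=-z$ near the origin and all update maps are smooth diffeomorphisms.*

1. *If $\sum_k\alpha_k^q=\infty$, there is a linear $L^q$-Lipschitz oracle such that, almost surely, $z^k\to0$ for every $z^0$.*
2. *If $0<\gamma<1/q$, the same holds with i.i.d. seeds for a nonincreasing schedule $\alpha_k\asymp k^{-\gamma}$.*
3. *Let $s,\alpha,\gamma\in(0,1)$ and $\alpha_k=\alpha(k+1)^{-\gamma}$. There is an i.i.d. oracle on $\mathbb R$ whose sampled maps are $(1-s)$-Hölder on bounded sets, uniformly in $\xi$, such that $z^k\to0$ with positive probability from every $z^0\in(-1,1)$.*

**Theorem 2.10 (Exact step-size condition).** *Fix $q\ge1$ and the step-sizes. The following are equivalent.*

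- *(a) $\sum_k\alpha_k^q<\infty$.*
- *(b) In every dimension, for every $L^q$-Lipschitz oracle satisfying Assumption 2.3 and every initial law with a density, $\mathbb P(\lim_kz^k\in\mathcal Z^*)=0$.*

*If (a) holds and the oracle in (b) also satisfies $\sup_k\mathbb E\|G(z;\xi^k)\|^q<\infty$ for some $z$, then $\mathbb P(\operatorname{dist}(z^k,K)\to0)=0$ for every saddle set $K$.*

*Proof.* Proposition 2.6(2) and Theorem 2.8 show that (a) implies (b). Proposition 2.9(1) gives the converse.

For the last claim, set $\zeta_k:=(G(z^k;\xi^k)-F(z^k))\mathbf 1\{z^k\in K_1\}$. These are martingale differences for $\{\mathcal F_k\}$. Their conditional $q$-th moments are uniformly bounded, by Definition 2.5 on a compact set containing $K_1$ and $z$. Divide the large indices into consecutive windows $[a,b)$ with $1\le t_{b,a}\le2$. By Lemma A.1 and the Borel–Cantelli lemma, $\max_{a<n\le b}\|\sum_{k=a}^{n-1}\alpha_k\zeta_k\|\to0$ almost surely along these windows.

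An interval $[k,n)$ with $t_{n,k}\le\tau$ meets at most $\tau+2$ windows. Moreover, $F(z^k)\to0$ when $\operatorname{dist}(z^k,K)\to0$. Thus almost every trajectory that approaches $K$ is slow, and Theorem 2.8(2) applies. ∎

For $q=1$, condition (a) never holds. The restriction $q>1$ is therefore also necessary.

## 3 Proof of Theorem 2.7

The main difficulty is that, for a fixed seed realization, the sampled maps need not be close to linear on any neighborhood of $K$. Our assumption controls each pair of trajectories in probability, but it does not control all pairs at once. We proceed in four steps.

*Step 1 (Cones).* Over a fixed time, the linearized mean flow expands the unstable cone and maps it into itself, with room for errors.

*Step 2 (Windows).* Over such a time window, the difference of two trajectories follows this flow, unless a normalized martingale is large.

*Step 3 (Separation).* Two trajectories whose difference starts in the cone are unlikely to be both trapped.

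*Step 4 (Graphs).* The states with trapping probability above $2/3$ form a graph, and a trapped trajectory eventually visits only such states.

### 3.1 Uniform cone estimates

Let $H_*:=\max_{p\in K}\|H_p\|$.

**Lemma 3.1 (Cone invariance).** *The map $p\mapsto P_p$ is continuous on $K$. There are $c>0$, $t_*\ge1$, and $\kappa\in(0,1]$ such that, for all $p\in K$ and $v\in\mathcal C_p$:*

1. *$\|H_pv\|\ge2c\|v\|$;*
2. *if $t\in[t_*,t_*+1]$, $p'\in K$, $\|p'-p\|\le\kappa$, and $\|v'-e^{-tH_p}v\|\le\kappa\|v\|$, then $v'\in\mathcal C_{p'}$ and $\|P_{p'}v'\|\ge3\|P_pv\|$.*

*Proof.* The ordered real parts of the eigenvalues of $H_p$ are continuous in $p$. Since $K$ is compact and the index is constant, there is $\nu>0$ such that none of them lies in $(-4\nu,0)$. Enclose the two parts of the spectra by fixed contours in $\{\Re\lambda\le-3\nu\}$ and $\{\Re\lambda\ge-\nu\}$. The resolvents are continuous in $p$ and uniformly bounded on these contours. Cauchy's formula gives the continuity of $P_p$ and a constant $C\ge1$ with

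$$\|e^{tH_p}P_p\|\le Ce^{-3\nu t},\qquad\|e^{-tH_p}Q_p\|\le Ce^{\nu t}\qquad\forall\,t\ge0,\ p\in K.$$

The set of pairs $(p,v)$ with $\|v\|=1$ and $\|P_pv\|\ge\ell\|Q_pv\|$ is compact. On this set $P_pv\ne0$, so $P_pH_pv=H_pP_pv\ne0$. This proves part 1.

Choose $t_*\ge1$ with $e^{2\nu t_*}\ge4C^2$, and put $\Lambda:=Ce^{\nu t}\ge1$. For $v\in\mathcal C_p$ and $t\ge t_*$,

$$\|P_pe^{-tH_p}v\|\ge4\Lambda\|P_pv\|,\qquad\ell\|Q_pe^{-tH_p}v\|\le\Lambda\|P_pv\|.$$

We also have $\|v\|\le(1+1/\ell)\|P_pv\|$, and $p\mapsto P_p$ is uniformly continuous. Hence, for a sufficiently small $\kappa$, the hypotheses of part 2 imply that both $P_{p'}v'-P_pe^{-tH_p}v$ and $Q_{p'}v'-Q_pe^{-tH_p}v$ have norm at most $\|P_pv\|$. It follows that

$$\|P_{p'}v'\|\ge3\Lambda\|P_pv\|>2\Lambda\|P_pv\|\ge\ell\|Q_{p'}v'\|.\qquad∎$$

### 3.2 Two-point dynamics on a window

We first fix the constants, taking $\sigma=0$ if $M_k\equiv0$. Set

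$$\tau:=t_*+1,\qquad A:=e^{H_*\tau}+1,\qquad N:=2+2(H_*+1)/c,$$

$$C_0:=3+A\tau\big(4+2H_*+\sigma+H_*^2e^{H_*}\big),\qquad\varepsilon:=\min\Big\{\frac12,\ c,\ \frac{\kappa}{2A(C_0+1)}\Big\}.$$

Choose $0<\rho\le\min\{r,\kappa\}$ such that the remainder condition holds for this $\varepsilon$ and $\|\mathrm DF(z)-H_p\|\le\varepsilon$ for all $p\in K$ and $z\in B_\rho(p)$. Define

$$\delta:=\frac{\rho}{4+AN},\qquad\Omega_m:=\big\{\|S_k\|,\ \|S_{k+1}J_k\|,\ \operatorname{Lip}_\rho(R_k)\le\varepsilon\ \text{ for all }k\ge m\big\}.$$

The events $\Omega_m$ increase, and $\mathbb P_\xi(\Omega_m)\to1$. Choose $m_0$ such that $\alpha_k\le\varepsilon$ for all $k\ge m_0$.

Fix $m\ge m_0$. Let $X^k$ and $Y^k$, $k\ge m$, follow (1) with the same seeds, starting from $\mathcal F_m^\xi$-measurable points. Put $\Delta_k:=X^k-Y^k$. Define $k_0:=m$ and $k_{i+1}:=\min\{k>k_i:t_{k,k_i}\ge t_*\}$. Each *window* $[a,b)=[k_i,k_{i+1})$ satisfies $t_*\le t_{b,a}\le\tau$.

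For $k\in[a,b)$, let

$$\zeta_k:=\frac{M_k(X^k)-M_k(Y^k)}{\|\Delta_a\|}\qquad\text{if }\Delta_a\ne0,\quad X^k,Y^k\in K_r,\quad\|\Delta_k\|\le A\|\Delta_a\|,$$

and let $\zeta_k:=0$ otherwise. The three conditions are $\mathcal F_k^\xi$-measurable, so

$$\mathbb E_k\zeta_k=0,\qquad\mathbb E_k\|\zeta_k\|^q\le(A\sigma)^q.\tag{3}$$

These bounds do not depend on the distance between the trajectories. Call the window *good* if

$$\max_{a<n\le b}\Big\|\sum_{k=a}^{n-1}\alpha_k\zeta_k\Big\|\le\varepsilon\qquad\text{and}\qquad\sum_{k=a}^{b-1}\alpha_k\|\zeta_k\|\le A\sigma\tau+1.\tag{4}$$

**Lemma 3.2 (Tracking the linear flow).** *Suppose $\Omega_m$ occurs and $[a,b)$ is good. Suppose also that $0<\|\Delta_a\|\le N\delta$ and that, for some $p\in K$, we have $X^k\in B_{3\delta}(p)$ for $a\le k\le b$. Then*

$$\|\Delta_n-e^{-t_{n,a}H_p}\Delta_a\|\le\kappa\|\Delta_a\|\qquad\text{for }a\le n\le b.$$

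*In particular, $\|\Delta_n\|\le A\|\Delta_a\|$.*

*Proof.* Write $H:=H_p$, $y_k:=\Delta_k/\|\Delta_a\|$, and $v_k:=e^{-t_{k,a}H}y_a$, so that $\|v_k\|\le A-1$. We use induction on $n$. The case $n=a$ is trivial.

Suppose the claim holds for $a\le k<n$. For these $k$, we have $\|y_k\|\le A$, and hence $X^k,Y^k\in B_\rho(p)$. Subtracting the two recursions gives

$$y_{k+1}=y_k-\alpha_k(Hy_k+J_ky_k+\zeta_k+\psi_k),\qquad\|\psi_k\|\le2\varepsilon A,$$

where $\psi_k$ is the normalized increment of $z\mapsto F(z)-Hz+R_k(z)$.

Following [15], set $w_k:=(I-S_k)y_k$. Since $S_k=\alpha_kJ_k+S_{k+1}$, we obtain

$$w_{k+1}=w_k-\alpha_kHw_k-\alpha_k\zeta_k+\alpha_k\phi_k,$$

$$\phi_k:=(S_{k+1}J_k+S_{k+1}H-HS_k)y_k+S_{k+1}\zeta_k-(I-S_{k+1})\psi_k.$$

On $\Omega_m$, we have $\|\phi_k\|\le\varepsilon\big((4+2H_*)A+\|\zeta_k\|\big)$ and $\|w_a-v_a\|\le\varepsilon$. Taylor's formula and $\alpha_k\le\varepsilon$ give

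$$\|v_{k+1}-v_k+\alpha_kHv_k\|\le\alpha_k\varepsilon AH_*^2e^{H_*}.$$

Summing and using (4), we find

$$\|w_j-v_j\|\le C_0\varepsilon+H_*\sum_{k=a}^{j-1}\alpha_k\|w_k-v_k\|\qquad\text{for }a\le j\le n.$$

The discrete Gronwall inequality yields $\|w_n-v_n\|\le C_0A\varepsilon$. Since $\|(I-S_n)^{-1}\|\le2$,

$$\|y_n-v_n\|=\|(I-S_n)^{-1}(w_n-v_n+S_nv_n)\|\le2A(C_0+1)\varepsilon\le\kappa.\qquad∎$$

### 3.3 Separation of coupled trajectories

Define the open set

$$\mathcal O:=\bigcup_{p\in K}\{(x,y):x,y\in B_\delta(p),\ x-y\in\mathcal C_p\}.$$

**Proposition 3.3 (Separation).** *There is a deterministic sequence $\beta_m\to0$, independent of the starting points, with the following property. If $m\ge m_0$ and $(X^m,Y^m)\in\mathcal O$ on an event $\mathcal A\in\mathcal F_m^\xi$, then*

$$\mathbb P_\xi\big(\mathcal A\cap\Omega_m\cap\{X\text{ and }Y\text{ are trapped from time }m\}\big)\le\beta_m\mathbb P_\xi(\mathcal A).$$

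*Proof.* We may assume $\mathbb P_\xi(\mathcal A)>0$. The bounds (3) remain valid under $\mathbb P_\xi(\cdot\mid\mathcal A)$. Apply Lemma A.1 on each window to $\zeta_k$ and to $\|\zeta_k\|-\mathbb E_k\|\zeta_k\|$, noting that $\mathbb E_k\|\zeta_k\|\le A\sigma$. A union bound gives

$$\mathbb P_\xi(\text{some window is not good}\mid\mathcal A)\le\beta_m:=C\sum_{k\ge m}\alpha_k^q,$$

where $C$ depends only on the constants fixed above. If $M_k\equiv0$, all windows are good and we take $\beta_m=0$.

It remains to derive a contradiction when $\mathcal A\cap\Omega_m$ occurs, both trajectories are trapped, and all windows are good. We construct points $p_i\in K$ with

$$X^{k_i}\in B_\delta(p_i),\qquad\Delta_{k_i}\in\mathcal C_{p_i},\qquad\|\Delta_{k_i}\|\le N\delta.\tag{5}$$

For $i=0$, this follows from the definition of $\mathcal O$ and $N\ge2$.

Assume (5), and write $[a,b)=[k_i,k_{i+1})$. Trapping gives $X^k\in B_{3\delta}(p_i)$ for $a\le k\le b$. It also gives $p_{i+1}\in K$ with $X^b\in B_\delta(p_{i+1})$, so $\|p_{i+1}-p_i\|<4\delta\le\kappa$. Lemmas 3.2 and 3.1(2) yield $\|\Delta_b\|\le AN\delta$, $\Delta_b\in\mathcal C_{p_{i+1}}$, and

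$$\|P_{p_{i+1}}\Delta_{k_{i+1}}\|\ge3\|P_{p_i}\Delta_{k_i}\|.\tag{6}$$

In particular, $X^b,Y^b\in B_\rho(p_{i+1})$. Both points also lie in $K_\delta$, where $\|F\|\le(H_*+1)\delta$. By Lemma 3.1(1),

$$2c\|\Delta_b\|\le\|H_{p_{i+1}}\Delta_b\|\le\|F(X^b)-F(Y^b)\|+\varepsilon\|\Delta_b\|\le2(H_*+1)\delta+c\|\Delta_b\|.$$

Hence $\|\Delta_b\|\le N\delta$, which proves (5) for $i+1$.

By (5), the numbers $\|P_{p_i}\Delta_{k_i}\|$ are positive and bounded. This contradicts (6). ∎

### 3.4 Completion of the graph argument

A set $\Gamma$ has property 1 of Theorem 2.7 exactly when $\Gamma\times\Gamma$ is disjoint from $\mathcal O$. Let $Z^k(x,\omega)$ be the trajectory with initial point $x$, and define

$$\mathcal E_m:=\{(x,\omega):\omega\in\Omega_m,\ Z(x,\omega)\text{ is trapped from time }m\},$$

$$u_m:=\mathbb P(\mathcal E_m\mid\mathcal F_m),\qquad\text{where }\mathcal F_m=\mathcal B(\mathbb R^d)\otimes\mathcal F_m^\xi.$$

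The events $\mathcal E_m$ increase, so $u_m\ge\mathbb P(\mathcal E_j\mid\mathcal F_m)$ for $m\ge j$. By Lévy's zero–one law [17], the right side converges almost surely to $\mathbf 1_{\mathcal E_j}$. Therefore,

$$u_m\to1\qquad\text{almost surely on }\textstyle\bigcup_j\mathcal E_j.\tag{7}$$

Up to a null set, this union is the event of being trapped from some time.

Fix $m\ge m_0$ with $\beta_m<1/3$. Let $\Pi:=\mathbb D\otimes\mathbb D\otimes\mathbb P_\xi$ and

$$\mathcal A:=\big\{(x,y,\omega):u_m(x,\omega)>\tfrac23,\ u_m(y,\omega)>\tfrac23,\ (Z^m(x,\omega),Z^m(y,\omega))\in\mathcal O\big\}.$$

For fixed $y$, the section of $\mathcal A$ belongs to $\mathcal F_m$. The definition of $u_m$ and Fubini's theorem give

$$\Pi\big(\mathcal A\cap\{(x,\omega)\in\mathcal E_m\}\big)=\int_{\mathcal A}u_m(x,\omega)\,\mathrm d\Pi\ge\tfrac23\Pi(\mathcal A).$$

The same bound holds with $y$ in place of $x$. For fixed $(x,y)$, the section of $\mathcal A$ belongs to $\mathcal F_m^\xi$, so Proposition 3.3 applies to it. Together, these facts give

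$$\tfrac13\Pi(\mathcal A)\le\Pi\big(\mathcal A\cap\{(x,\omega)\in\mathcal E_m,\ (y,\omega)\in\mathcal E_m\}\big)\le\beta_m\Pi(\mathcal A).$$

Thus $\Pi(\mathcal A)=0$.

Restrict $\mathbb D$ to $\{x:u_m(x,\omega)>2/3\}$, and let $\nu_{m,\omega}$ be the image of this measure under $Z^m(\cdot,\omega)$. For almost every $\omega$, we have shown that $(\nu_{m,\omega}\otimes\nu_{m,\omega})(\mathcal O)=0$. Since $\mathcal O$ is open, the set

$$\Gamma_m(\omega):=\operatorname{supp}\nu_{m,\omega}$$

has property 1. Moreover, $Z^m(x,\omega)\in\Gamma_m(\omega)$ for $\mathbb D$-almost every $x$ with $u_m(x,\omega)>2/3$. Property 2 now follows from (7). For the finitely many remaining $m$, take $\Gamma_m=\emptyset$.

Finally, suppose the seeds are independent. Let $\bar u_m(x)$ be the probability that the trajectory started at $x$ at time $m$ is trapped from time $m$. For $(x,y)\in\mathcal O$ and $m\ge m_0$, Proposition 3.3 gives

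$$\bar u_m(x)+\bar u_m(y)-1\le\beta_m+\mathbb P_\xi(\Omega_m^c).$$

The right side is below $1/3$ for large $m$. For these $m$, the closure $\Gamma_m$ of $\{\bar u_m>2/3\}$ has property 1, and it depends on neither $\omega$ nor $\mathbb D$. By independence, $\bar u_m(z^m)$ is the conditional probability of being trapped from time $m$ given $\mathcal F_m$. It is therefore at least $u_m$, and (7) gives property 2. ∎

## 4 Application I: Stochastic approximation-based methods

### 4.1 Stochastic mirror descent

Let $\mathcal X\subset\mathbb R^d$ be open and convex. Let $h\in C^2(\mathcal X)$ satisfy $\nabla^2h\succ0$ and $\nabla h(\mathcal X)=\mathbb R^d$. With i.i.d. samples, stochastic mirror descent is the iteration

$$\nabla h(x^{k+1})=\nabla h(x^k)-\alpha_k\nabla f(x^k;\xi^k).$$

The choice $h=\frac12\|\cdot\|^2$ gives SGD. For $f\in C^2(\mathcal X)$, let $\mathcal X^*:=\{x:\nabla f(x)=0,\ \lambda_{\min}(\nabla^2f(x))<0\}$.

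**Corollary 4.1 (Avoidance without sample Hessians).** *Let $f\in C^2(\mathcal X)$ and $q>1$. Suppose each $\nabla f(\cdot;\xi)$ is locally Lipschitz, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$, and*

$$\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^q\le L_{\mathcal Q}^q\|x-y\|^q$$

*on every compact $\mathcal Q\subset\mathcal X$. There is a countable set of exceptional step-sizes such that, if $\{\alpha_k\}$ avoids it, $\sum_k\alpha_k^q<\infty$, and $x^0$ has a density, then*

$$\mathbb P\big(\lim\nolimits_kx^k\in\mathcal X^*\big)=0.$$

*If also $\mathbb E\|\nabla f(x;\xi)\|^q<\infty$ for some $x$, then $\mathbb P(\operatorname{dist}(x^k,K)\to0)=0$ for every nonempty compact $K\subset\mathcal X^*$ of constant Morse index. If $Lh-f(\cdot;\xi)$ is convex for all $\xi$, no step-size in $(0,1/L)$ is exceptional.*

*Proof.* The map $\Psi:=(\nabla h)^{-1}$ is a $C^1$-diffeomorphism. In the variable $z=\nabla h(x)$, the method is (1) with $G(z;\xi)=\nabla f(\Psi(z);\xi)$ and $F=\nabla f\circ\Psi$. This oracle is $L^q$-Lipschitz, and $z^0$ has a density.

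As in [15, Lemma 4.7], the matrix $\mathrm DF(z)=\nabla^2f(x)\nabla^2h(x)^{-1}$ is similar to a symmetric matrix congruent to $\nabla^2f(x)$. Strict saddles therefore correspond to unstable zeros of the same index. Now apply Proposition 2.6(3) and Theorem 2.10.

For the last assertion, write

$$\nabla h-\alpha\nabla f(\cdot;\xi)=(1-\alpha L)\nabla h+\alpha\nabla(Lh-f(\cdot;\xi)).$$

If $\alpha<1/L$, the derivative of this map is positive definite wherever it exists. Hence the update map has nonzero Jacobian determinant almost everywhere. ∎

For $q=2$, the moment and summability hypotheses are local mean-squared smoothness and the Robbins–Monro conditions. For each $\gamma\in(1/q,1]$, the schedule $\alpha(k+1)^{-\gamma}$ is covered for all but countably many $\alpha>0$. For SGD with uniformly $L$-smooth sample losses, every $q$ is admissible, so non-convergence to strict saddles holds for all $\gamma\in(0,1]$ and all $\alpha<1/L$.

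**Example 4.2 (Robust phase retrieval).** Let $\psi$ be the Huber function, with $\psi'(t)=\max\{-1,\min\{t,1\}\}$, and let

$$f(x;a,y):=\psi((a^\top x)^2-y)-\psi(y).$$

Suppose $a\ne0$, $\mathbb E\|a\|^{4q}<\infty$, and $y$ has an everywhere positive conditional density given $a$. On $B_R(0)$, the sample gradient has Lipschitz constant at most $2\|a\|^2+4R^2\|a\|^4$. For each fixed $x$, the sample loss is almost surely $C^2$ near $x$. Dominated convergence shows that the expected loss is $C^2$, so Corollary 4.1 applies.

However, the sample Hessians jump across the surfaces $(a^\top x)^2-y=\pm1$, which meet any given open set with positive probability. The differentiability assumption of [15] thus fails at every point.

### 4.2 Arbitrary initial points

Deterministic graphs also constrain trajectories whose initial point has no density.

**Corollary 4.3 (A scale-free noise criterion).** *Let the oracle be $L^q$-Lipschitz with i.i.d. seeds, and let $\sum_k\alpha_k^q<\infty$. Fix $z^*\in\mathcal Z^*$ and $\ell\in(0,1]$. For two independent seeds $\xi,\xi'$, define*

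$$\chi(x):=\mathbb P\big(G(x;\xi)-G(x;\xi')\in\mathcal C_{z^*}\big).$$

*For every initial law, $\sum_k\chi(z^k)<\infty$ almost surely on $\{z^k\to z^*\}$.*

*Proof.* Take the deterministic sets of Theorem 2.7, and put $\pi_k:=\mathbb P(z^{k+1}\in\Gamma_{k+1}\cap B_\delta(z^*)\mid\mathcal F_k)$. Two conditionally independent copies of $z^{k+1}$ cannot both lie in this set if their difference is in $\mathcal C_{z^*}$. Hence $\pi_k^2\le1-\chi(z^k)$, and so $\chi(z^k)\le2(1-\pi_k)$.

Almost surely on $\{z^k\to z^*\}$, only finitely many iterates miss these sets. The conditional Borel–Cantelli lemma [17] gives $\sum_k(1-\pi_k)<\infty$ on that event. ∎

The criterion involves the direction of the noise but not its size, so it remains informative when the noise vanishes at $z^*$. It does not use Assumption 2.3.

## 5 Application II: Random reshuffling

Let $f=\frac1n\sum_{i=1}^nf_i$. In epoch $k$, random reshuffling applies the maps $I-\eta_k\nabla f_i$ to $x^k$ in the order given by a permutation $\pi^k$. The result is $x^{k+1}$.

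**Corollary 5.1 (Random reshuffling avoids saddle sets).** *Let each $f_i$ be $C^2$ with $L$-Lipschitz gradient. Suppose $0<\eta_k<1/L$, $\eta_k\to0$, and $\sum_k\eta_k=\infty$. Let $x^0$ have a density and be independent of the permutations. Then $\mathbb P(\lim_kx^k\in\mathcal X^*)=0$. Moreover, $\mathbb P(\operatorname{dist}(x^k,K)\to0)=0$ for every nonempty compact $K\subset\mathcal X^*$ of constant Morse index.*

*Proof.* As in [15], an epoch has the form (1) with $F=\nabla f$, $\alpha_k=n\eta_k$, and $\xi^k=(\eta_k,\pi^k)$. Here $G(x;\eta,\pi)$ is the average of the $n$ gradients evaluated during an epoch started at $x$. The epoch map is a composition of bi-Lipschitz maps, so Assumption 2.3 holds.

For each of the finitely many permutations, $G$ and $\mathrm D_xG$ are jointly continuous in $(x,\eta)$. At $\eta=0$, they equal $\nabla f$ and $\nabla^2f$. Hence $R_k:=G(\cdot;\xi^k)-\nabla f$ tends to zero in $C^1$ on compact sets, and Assumption 2.4 holds with $M_k=0$ and $J_k=0$.

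If $\operatorname{dist}(x^k,K)\to0$, then $G(x^k;\xi^k)\to0$, so the trajectory is slow. Theorem 2.8 gives both claims. ∎

Compared with [15, Corollary 5.3], this removes Lipschitz continuity of the Hessians and square summability of the steps. It also relaxes $\eta_k\le1/(4nL)$ to $\eta_k<1/L$.

## 6 Conclusion

Saddle avoidance from a random initial point does not require differentiable sampled maps. For unbiased oracles with nonsingular updates, Lipschitz continuity in $q$-th mean suffices, and $\sum_k\alpha_k^q<\infty$ is the exact step-size condition for this class.

Our necessity proof for an arbitrary schedule uses independent seeds whose laws vary with $k$. For i.i.d. seeds, we have shown that the exponent $1/q$ cannot be lowered, but we have not characterized every admissible schedule. Constant step-sizes and sets of saddles with varying index are also outside our results.

## Appendix A. Preparatory tools

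We use the Burkholder–Rosenthal inequality [4, Theorem 21.1]. For $\beta\ge2$ and real martingale differences $d_k$, it gives

$$\mathbb E\max_n\Big|\sum_{k<n}d_k\Big|^\beta\le C_\beta\Big(\mathbb E\Big(\sum_k\mathbb E_kd_k^2\Big)^{\beta/2}+\sum_k\mathbb E|d_k|^\beta\Big).$$

In this appendix, $\mathbb E_k$ refers to the filtration of the martingale. The next bound is of Fuk–Nagaev type [6].

**Lemma A.1 (Window inequality).** *Let $q>1$. Let $\zeta_k\in\mathbb R^d$, $a\le k<b$, be martingale differences with $\mathbb E_k\|\zeta_k\|^q\le\sigma^q$, and suppose $t_{b,a}\le\tau$. For every $\varepsilon>0$, there is $C=C(d,q,\sigma,\tau,\varepsilon)$ such that*

$$\mathbb P\Big(\max_{a<n\le b}\Big\|\sum_{k=a}^{n-1}\alpha_k\zeta_k\Big\|>\varepsilon\Big)\le C\sum_{k=a}^{b-1}\alpha_k^q.$$

*Proof.* By treating the coordinates separately, we may take $d=1$. Put $s:=\sum_{k=a}^{b-1}\alpha_k^q$. We may assume $\sigma^qs\le\varepsilon/2$, since otherwise $C=2\sigma^q/\varepsilon$ works.

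Let $\bar\zeta_k:=\alpha_k\zeta_k\mathbf 1\{|\alpha_k\zeta_k|\le1\}$. The probability that truncation changes some term is at most $\sigma^qs$. Since $\mathbb E_k\zeta_k=0$,

$$|\mathbb E_k\bar\zeta_k|\le\sigma^q\alpha_k^q,\qquad\mathbb E_k|\bar\zeta_k|^\beta\le\sigma^q\alpha_k^q\quad\text{for all }\beta\ge q.$$

The total bias is thus at most $\varepsilon/2$. It remains to bound $\mathbb P(V>\varepsilon/2)$, where $V:=\max_n|\sum_{k=a}^{n-1}(\bar\zeta_k-\mathbb E_k\bar\zeta_k)|$.

If $q\le2$, Doob's inequality gives $\mathbb EV^2\le4\sigma^qs$. If $q>2$, take $\beta=2q-2\ge q$. Hölder's inequality gives $(\sum_{k=a}^{b-1}\alpha_k^2)^{q-1}\le\tau^{q-2}s$, and therefore

$$\mathbb EV^\beta\le C_\beta\big(\sigma^\beta\tau^{q-2}+2^\beta\sigma^q\big)s.$$

In both cases, Markov's inequality completes the proof. ∎

## Appendix B. Verification of the oracle conditions

*Proof of Proposition 2.6.*

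**Part 1.** In [15], each $T_k$ has a locally Lipschitz inverse, which maps null sets to null sets. At $z^*\in\mathcal Z^*$, take

$$M_k=0,\qquad J_k=\mathrm DG(z^*;\xi^k)-\mathrm DF(z^*),\qquad R_k(z)=G(z;\xi^k)-F(z)-J_kz.$$

The first two conditions in (2) give the condition on the linear part. Moreover,

$$\mathrm DR_k(z)=[\mathrm DG(z;\xi^k)-\mathrm DG(z^*;\xi^k)]-[\mathrm DF(z)-\mathrm DF(z^*)].$$

By equicontinuity, this tends to zero as $z\to z^*$, uniformly in the seed. The remainder condition follows.

**Part 2.** Since $\sum_k\alpha_k=\infty$, we have $q>1$. Choose $r$ such that $F$ is $C^1$ on $K_r$, and let $\mathcal Q$ be the closure of $K_r$. Take $M_k=G(\cdot;\xi^k)-F$, $J_k=0$, and $R_k=0$. For deterministic $X,Y$, Jensen's and Minkowski's inequalities give the martingale condition with $\sigma=2L_{\mathcal Q}$. Independence of $\xi^k$ and $\mathcal F_k^\xi$ extends it to $\mathcal F_k^\xi$-measurable $X,Y$.

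**Part 3.** For a locally Lipschitz map $T$ and a null Borel set $\mathcal N$, the area formula [5] gives

$$\int_{T^{-1}(\mathcal N)}|\det\mathrm DT|\,\mathrm d\mu=\int_{\mathcal N}\#T^{-1}(y)\,\mathrm dy=0.$$

This proves the first assertion.

Fix $k$. Give $(z,\xi)$ the product of a standard Gaussian law and the law of $\xi^k$. By Rademacher's theorem, $\mathrm DG(z;\xi)$ exists almost surely. It has at most $d$ eigenvalues, so each outcome belongs to at most $d$ of the events $\{1/\alpha\in\operatorname{spec}\mathrm DG(z;\xi)\}$, $\alpha>0$. Only countably many of these events can therefore have positive probability. For every other value of $\alpha_k$, Fubini's theorem shows that, almost surely, $\det\mathrm DT_k\ne0$ almost everywhere. Take the union of the exceptional sets over $k$. ∎

## Appendix C. Proof of Proposition 2.9

In parts 1 and 2, identify $\mathbb R^2$ with $\mathbb C$ and let $G(z;\xi)=\xi z$ with $\xi\in\mathbb C\setminus(0,\infty)$. Then $1-\alpha\xi\ne0$ for every $\alpha>0$, so all update maps are invertible.

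**Part 1.** Choose $k_0$ with $\alpha_k\le1/2$ for $k\ge k_0$, and set $\xi^k=-1$ for $k<k_0$. For $k\ge k_0$, put $\pi_k:=\alpha_k^q$. Since $\sum_k\pi_k=\infty$, we can choose $n_k>k$ with $\sum_{j=k+1}^{n_k}\pi_j\ge k$. Let $\theta_k:=4^{-n_k}$, and draw the seeds independently according to

$$\xi^k=\begin{cases}(1\pm\mathrm i\theta_k)/\alpha_k&\text{with probability }\pi_k/2\text{ each},\\-c_k&\text{with probability }1-\pi_k,\end{cases}\qquad c_k:=\frac{1+\pi_k/\alpha_k}{1-\pi_k}\le4.$$

Then $\mathbb E\xi^k=-1$ and $\mathbb E|\xi^k|^q\le2^q+4^q$, so the oracle is $L^q$-Lipschitz with $F(z)=-z$.

Call the first case a *hit*. The factor $|1-\alpha_k\xi^k|$ equals $\theta_k$ at a hit, and it is at most $3$ for all $k\ge k_0$. The probability of no hit in $(k,n_k]$ is at most $e^{-k}$. Almost surely, this interval therefore contains a hit for all large $k$.

For large $n$, let $k$ be the last hit before $n$. Then $n\le n_k$, and

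$$|z^n|\le3^n\theta_k|z^{k_0}|\le(3/4)^n|z^{k_0}|\to0.$$

Replacing $1\pm\mathrm i\theta_k$ by $1-\theta_k$, and adjusting $c_k$ to keep the mean, gives the same conclusion for SGD on the real losses $\xi z^2/2$.

**Part 2.** Set $\alpha_k:=2^{-\gamma j}$ on the block $2^j\le k+1<2^{j+1}$, and let $\theta_j:=\exp(-4^j)$. For each $j\ge4$, let $\xi$ take each of the two values $(1\pm\mathrm i\theta_j)2^{\gamma j}$ with probability $j2^{-j-1}$. These probabilities sum to $5/8$. Place the remaining mass at the negative number for which $\mathbb E\xi=-1$. Since $\gamma q<1$, this number is well defined and $\mathbb E|\xi|^q<\infty$.

The probability that no seed in block $j$ takes a value with index $j$ is $(1-j2^{-j})^{2^j}\le e^{-j}$. Almost surely, every large block $j$ therefore contributes a factor of modulus $\theta_j$. For $2^{j+1}\le n<2^{j+2}$, the strong law of large numbers gives

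$$|z^n|\le\theta_j\exp\Big(\sum_{k<n}|\xi^k|\Big)|z^0|=\exp\big(-4^j+O(2^j)\big)|z^0|\to0.$$

**Part 3.** Choose a smooth, odd, nondecreasing function $\varphi$ that vanishes on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $s\int_1^\infty\varphi(u)u^{-2}\,\mathrm du=2$. Let $\xi$ have density $s\xi^{s-1}$ on $(0,1)$, and define

$$G(z;\xi):=z-\xi^{1-s}\varphi(z/\xi).$$

For $0<z\le1$, the substitution $u=z/\xi$ gives

$$F(z)=z-s\int_0^1\varphi(z/\xi)\,\mathrm d\xi=z-sz\int_z^\infty\varphi(u)u^{-2}\,\mathrm du=-z.$$

By symmetry, $F(z)=-z$ on $[-1,1]$. Since $\varphi$ is bounded and Lipschitz, it is $(1-s)$-Hölder, and each map $z\mapsto\xi^{1-s}\varphi(z/\xi)$ has the same Hölder constant. Moreover, $T_k'\ge1-\alpha_k>0$, so every update map is a diffeomorphism.

Let $|z^0|<1$ and $w_k:=z^0\prod_{j<k}(1-\alpha_j)$. If $\xi^k\ge|w_k|$ for all $k$, then $z^k=w_k\to0$. This event has probability $\prod_k(1-|w_k|^s)$. The product is positive because $\gamma<1$ implies $\sum_k|w_k|^s\le\sum_ke^{-st_{k,0}}<\infty$. ∎
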